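\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\old}{\texttt{Old}}
\newcommand{\new}{\texttt{New}}
\newcommand{\fail}{\texttt{Fail}}

\title{$O(\log n)$ Parallel Time Randomized Population Protocols\\ for All $\NC$ Predicates with $\polylog n$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population protocol runs on $n$ anonymous nodes that interact in uniformly random pairs. Each node receives one of a constant number of colors, and the nodes must decide a predicate of the color counts. Phases of sublogarithmic length have brought the parallel time for majority down to $O(\log n)$. For general predicates, the best simulation with $\polylog n$ states that we know of spends $O(\log^3 n)$ time on reading the input and $O(\log^2 n)$ time on each instruction.

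We show that short phases suffice for general computation. We consider leaderless protocols that have $\polylog n$ states, know $\lceil\log n\rceil$, and may toss fair coins. If a predicate is computed from the binary color counts by circuits of size $\polylog n$ and depth $D$, then such a protocol always computes it correctly, and stabilizes in $O(\log n+D\log\log n)$ parallel time, with high probability and in expectation. In particular, every $\NC$ predicate takes $O(\log n)$ time. Conversely, such a protocol with parallel time $t\le\polylog n$ yields circuits of size $\polylog n$ and depth $t\cdot(\log\log n)^{O(1)}$. Thus, between logarithmic and polylogarithmic time, parallel time in this model equals circuit depth up to a power of $\log\log n$.
\end{abstract}

\section{Introduction}

In the population protocol model of Angluin et al.~\cite{AADFP}, a scheduler repeatedly draws a uniformly random ordered pair of distinct nodes, the \emph{initiator} and the \emph{responder}, out of $n$ anonymous nodes. The two nodes update their states by a common transition function. Every state has an output, and a configuration is \emph{stable} if all outputs are correct and no sequence of interactions can change them. \emph{Parallel time}, or just time, is the number of interactions divided by $n$. Following Ben-Nun et al.~\cite{BKKP}, a $\langle t,s\rangle$ protocol is one that stabilizes in time $t$ and has $s$ states.

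As in most work on fast protocols, a protocol may depend on $L=\lceil\log n\rceil$. It has no other knowledge of $n$ and no initial leader. We allow the transition function to read $O(\log\log n)$ fresh fair random bits.

\paragraph{Predicates.}
Each node receives one of $k$ colors, where $k$ is a constant. Let $n_j$ be the number of nodes of color $j$. Every node must output $f(n_1,\dots,n_k)$, for a given predicate $f$. We say that $f$ \emph{has circuits of depth $D=D(L)$} if, for each $L$, a Boolean circuit of fan-in two, size $L^{O(1)}$ and depth $D$ computes $f$ from the binary representations of the $n_j$ whenever $\lceil\log\sum_j n_j\rceil=L$. An \emph{$\NC$ predicate} is one that has circuits of depth $(\log L)^{O(1)}$. Majority, parity and all other Presburger predicates are $\NC$ predicates. So are ``$n_1n_2\ge n_3$'', ``$n_1$ divides $n_2$'' and ``$n$ is a perfect square''.

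\paragraph{Previous work.}
The usual way to organize a protocol is in phases of length $\Theta(\log n)$, which is the time needed for every node to take part. For majority this gives $O(\log^2 n)$ time~\cite{AAE,AAG}. Berenbrink et al.~\cite{BEFKKR} used shorter phases, let the nodes that miss them catch up later, and obtained a $\langle O(\log^{5/3}n),O(\log n)\rangle$ protocol. Ben-Nun et al.~\cite{BKKP} drove the short phases by a power-of-two choices clock and reduced the time to $O(\log^{3/2}n)$. Doty et al.~\cite{DEGSSU} then reached $\langle O(\log n),O(\log n)\rangle$. These three results exploit the cancellations and splits that are specific to majority.

General computation has remained in the regime of long phases. This includes the register machine of Angluin et al.~\cite{AAE} and the framework of Kosowski and Uzna\'nski~\cite{KU}. G\k{a}sieniec et al.~\cite{GGJKS} recently gave a $\langle O(\log^3 n),O(\log^3 n)\rangle$ protocol for parity. The closest work to ours is by G\k{a}sieniec, Grodzicki and Stachowiak~\cite{GGS}, who stably simulate word-RAM programs using $\polylog n$ states. With a constant number of inputs and outputs, $T$ instructions take them $O(\log^3 n+T\log^2 n)$ time. Exact counting is known to be possible in $O(\log n)$ time, but with $\tilde O(n)$ states~\cite{BKR}.

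In the other direction, batched simulations of protocols~\cite{BHKMPT} take $n^{\Omega(1)}$ steps, which is exponential in the length of the binary input. Narrowing the gap between the two directions is left open in~\cite{GGS}.

\paragraph{Our results and techniques.}
We prove the following for all sufficiently large $n$, in the model described above.

\begin{theorem}\label{thm:main}
If $f$ has circuits of depth $D$, then a protocol with $\polylog n$ states computes $f$ with probability $1$, and stabilizes in $O(\log n+D\log\log n)$ parallel time, with high probability and in expectation.
\end{theorem}

\begin{corollary}\label{cor:nc}
Every $\NC$ predicate has an $\langle O(\log n),\polylog n\rangle$ protocol.
\end{corollary}

This time is optimal whenever $f$ is not constant on inputs of size $n$. Indeed, take two inputs that differ at one node and have different answers, and a color that occurs $\Omega(n)$ times in both. With high probability, some node of this color has not interacted by time $(\ln n)/4$.

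One instruction of a word-RAM with $O(\log n)$-bit words and $\polylog n$ registers is a circuit of depth $O(\log\log n)$. So a predicate that is decided in $T\le\polylog n$ instructions takes $O(\log n+T(\log\log n)^2)$ time. Our second theorem shows that Theorem~\ref{thm:main} is nearly the best possible for every predicate.

\begin{theorem}\label{thm:converse}
Let $1\le t(L)\le L^{O(1)}$. Suppose that a protocol has $\polylog n$ states and that on every input, with probability at least $2/3$, all nodes output the value of $f$ from time $t$ onwards. Then $f$ has circuits of depth $t\cdot(\log\log n)^{O(1)}$.
\end{theorem}

Hence, for every constant $c\ge1$, a predicate has a $\langle\log^{c+o(1)}n,\polylog n\rangle$ protocol if and only if it has circuits of depth $L^{c+o(1)}$. Also, an $\omega(\log n)$ time lower bound against all protocols with $\polylog n$ states, for a predicate in $\mathsf P$, would separate $\mathsf P$ from $\NC$.

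The gain is in time and generality. Unlike the protocols of~\cite{GGJKS,GGS}, ours toss coins and are not claimed to be silent, and the exponent in their number of states is a large constant. For majority itself, the protocol of~\cite{DEGSSU} uses fewer states.

The main difficulty is that the binary input has $\Theta(\log n)$ bits, while a node stores only $O(\log\log n)$ bits. Most bits are therefore known to few nodes, and a node that misses a short phase cannot quickly look up what it missed. We use three ideas.
\begin{itemize}
\item In Section~\ref{sec:circuit}, all gates of a circuit layer are evaluated at once by chance meetings, and the results are copied until they fill the population. This process is unstable, because differences between the frequencies of the gates grow exponentially. We cancel the differences with a butterfly network of dummy dependencies.
\item In Section~\ref{sec:average}, the nodes average numbers while storing only a moving window of their digits. They never have to agree on a digit. This reads $\Omega(\log n)$ leading bits of an average in $O(\log n)$ time.
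\item In Section~\ref{sec:count}, a count is expressed exactly by a constant number of sums over small random samples. Each sum is small enough to be determined by the leading bits. This step uses the short phases and catch-up phases of~\cite{BEFKKR,BKKP}.
\end{itemize}
Section~\ref{sec:stable} makes the protocol always correct, and Section~\ref{sec:converse} proves Theorem~\ref{thm:converse}.

Several ingredients are borrowed. The clock follows~\cite{AAG,BKKP}, and the use of a slow backup is standard; see~\cite{BKKP,GGJKS}. Alternating computation with error reduction goes back to von Neumann~\cite{vN}. Counting by averaging appears in~\cite{MAABS,BKR}. In Section~\ref{sec:average}, generations advance as the minutes of the clock in~\cite{DEGSSU} do, averaging residues is an idea of Lu and De Sa~\cite{LD}, and the digits are joined as in Kitaev's phase estimation~\cite{Kit}. Section~\ref{sec:converse} combines tau-leaping~\cite{Gil} with Picard iteration, which was used for parallel sampling in~\cite{ACV}.

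\subsection{Preliminaries}

Logarithms are binary. Let $\lambda=\lceil\log L\rceil$ and $K=2^\lambda$, so that $L\le K<2L$. An event holds \emph{w.h.p.}\ if it has probability $1-n^{-\Omega(1)}$. We freely intersect $\polylog n$ such events. When a proof relies on an earlier w.h.p.\ statement, the process is stopped at the first violation of that statement, so we never condition on the future.

On numbers of $\polylog n$ bits, iterated sums and products, division, comparison, square roots and elementary functions have circuits of size $\polylog n$ and depth $\lambda^{O(1)}$~\cite{BCH,Reif}. We call circuits of this size and depth \emph{shallow}.

\begin{lemma}\label{lem:decay}
Let $Y_t\ge0$ be a process indexed by interactions, with $\E[Y_{t+1}\mid\text{past}]\le(1-\gamma/n)Y_t+b$ for a constant $\gamma>0$ and some $b\ge0$.
\begin{enumerate}
\item[(a)] If $b=0$, $Y_t$ is an integer and $Y_0\le n^{O(1)}$, then w.h.p.\ $Y$ is zero after $O(\log n)$ time.
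\item[(b)] If $|Y_{t+1}-Y_t|\le n^{1/10}$, then w.h.p.\ $Y_{\tau n}\le e^{-\gamma\tau}Y_0+bn/\gamma+n^{2/3}$ for all $\tau\le\polylog n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Markov's inequality. For (b), unrolling the recurrence gives the first two terms, plus a sum of martingale differences with weights at most $1$. Apply Azuma's inequality to this sum.
\end{proof}

\begin{lemma}\label{lem:broadcast}
Let $1/\polylog n\le\eta\le1/10$. Suppose that at least $\eta n$ nodes are informed, and that every node outside a fixed set of at most $\eta n$ nodes becomes informed on meeting an informed node. Then w.h.p.\ all but $2\eta n$ nodes are informed after $O(\log(1/\eta))$ time.
\end{lemma}
\begin{proof}
While $Y\le n/2$ nodes are informed, an interaction informs another with probability at least $Y/(2n)$. By a Chernoff bound, $Y$ doubles or reaches $n/2$ in $O(1)$ time. From then on, apply Lemma~\ref{lem:decay}(b) with $\gamma=1$ to the number of uninformed nodes outside the fixed set.
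\end{proof}

\section{Short Phases}\label{sec:clock}

Let $S=2^d$ be a bound on the circuit size, with $K\le S\le\polylog n$; it is fixed in Section~\ref{sec:stable}. Let $\eta=S^{-11}$, and let $P=A\lambda$ for a large integer constant $A$.

A fair coin declares each interaction to be either \emph{ordinary} or a \emph{sampling interaction}. Sampling interactions are used only in Section~\ref{sec:average}. In Sections~\ref{sec:clock}--\ref{sec:stable}, all other rules and the measurement of time refer to ordinary interactions. This affects the time by a constant factor.

\paragraph{The clock.}
Each node $u$ has a counter $c_u$ and a phase $p_u$, both initially $0$. When $u$ and $v$ interact, the smaller counter is incremented, the initiator's in case of a tie. Then both phases are set to $\max\{p_u,p_v,\lfloor c_u/P\rfloor,\lfloor c_v/P\rfloor\}$. Each node performs the entry operations of all phases that it has just entered or skipped, and then the pair applies the rule of its common phase. There are $\polylog n$ phases, and a counter stops when it reaches the start of the last one.

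\begin{theorem}[Berenbrink et al.~\cite{BCSV}]\label{thm:two}
Place $m$ balls in $n$ bins one by one, each in the less loaded of two random bins. For every constant $c$, with probability $1-n^{-c}$ the maximum load is at most $m/n+\log\log n+O(1)$, where the constant depends only on $c$.
\end{theorem}

Our two bins are distinct. For every $j$, this only lowers the probability that a ball enters one of the $j$ fullest bins. The bound therefore carries over by the standard majorization coupling~\cite{ABKU,PTW}.

\begin{lemma}\label{lem:clock}
W.h.p., the following holds for every phase $i\ge1$. At time $iP-3\lambda$, no node has reached phase $i$. At time $iP+2\lambda+\tau$, at most $ne^{-\tau}+n^{2/3}$ nodes have not reached it, and if $\tau\ge2L$ then all nodes have.
\end{lemma}
\begin{proof}
Ignore the stopping of counters, which does not affect the values below the limit. At time $t$ the average counter is $t$, and by Theorem~\ref{thm:two} the maximum is at most $t+2\lambda$. This gives the first claim. By Markov's inequality, half of the counters are at least $t-2\lambda$. So after time $iP+2\lambda$, an interaction pulls a given late node to phase at least $i$ with probability at least $1/n$. Lemma~\ref{lem:decay}(b) and a union bound over the nodes give the other claims.
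\end{proof}

The \emph{core} of phase $i$ is the time interval $[iP+P/2,\,(i+1)P-3\lambda]$. We take $A\ge120$ so large that $e^{-P/9}\le\eta$ and Lemma~\ref{lem:broadcast} needs at most $P/6$ time. Then a core lasts at least $P/3$ time. During a core, no node is in a later phase and at most $\eta n$ nodes are in an earlier one.

A \emph{long stage} is a run of $\lceil A'L/P\rceil$ phases with a common rule, for a large constant $A'$. By Lemma~\ref{lem:clock}, all nodes are in the stage simultaneously for at least $(A'-3)L$ time. The protocol is a sequence of $O(1)$ \emph{tasks}, separated by idle long stages, so all nodes leave a task before any node enters the next. Each task has its own registers of $O(\lambda)$ bits, so there are $\polylog n$ states. An operation that would overflow a register is skipped; this happens only in failed executions.

A node also makes $O(1)$ private random choices, some of probability $2^{-j}$ with $j\le L$. It makes them in an initial long stage, tossing one coin per choice in each interaction. These choices are independent of each other and of the schedule.

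\paragraph{Publishing.}
A \emph{family} consists of at most $2K^3$ nodes, each holding a \emph{message} $(i,w)$ with an index $1\le i\le L/\lambda$ and a word $0\le w<K^7$. The \emph{published word} $w_i$ is the smallest word with index $i$. The following task makes each published word widely known for one phase.

Each message gets a counter $e=L-4\lambda$. During a long stage, if a node that holds a copy of a message with $e>0$ meets a node that holds no copy, then both hold the message with counter $e-1$. Afterwards, one phase is devoted to each index $i$. On entering it, a node sets a register to $w$ if it holds a copy of some $(i,w)$, and to $\infty$ otherwise. Interacting nodes both keep the smaller register value.

\begin{lemma}\label{lem:publish}
Publishing takes $O(\log n)$ time. W.h.p., for each index $i$ that occurs, all but $2\eta n$ nodes are in the phase of $i$ and hold $w_i$ throughout the second half of its core.
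\end{lemma}
\begin{proof}
There are never more than $2K^3\cdot2^L/K^4\le n/2$ copies. Let $Y$ be the sum of $4^e$ over the copies with $e>0$. Each such copy splits with probability at least $1/n$ per interaction, and a split at least halves its contribution. By Lemma~\ref{lem:decay}(a), each message ends with exactly $2^L/K^4\ge2\eta n$ copies. So at least $\eta n$ nodes are in the phase of $i$ and hold $w_i$ when its core starts, and Lemma~\ref{lem:broadcast} applies.
\end{proof}

We create families from \emph{random sources}. Each node becomes a source with probability $K^3/2^L$, and picks a uniform index in $\{1,\dots,K\}$. Sources whose index is not needed do nothing. W.h.p., every index has between $1$ and $2K^2$ sources. Every family uses fresh sources.

\section{Circuits in $O(\log\log n)$ Time per Layer}\label{sec:circuit}

Suppose that the input of a circuit consists of the published words of $O(1)$ families, in which all relevant indices occur. The circuit has depth $D'$ and $O(\lambda)$ output bits, and it has at most $S$ gates and input words in total.

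We view the circuit as a sequence of \emph{layers} acting on $S$ \emph{slots}, which are named by $\{0,1\}^d$ and hold words of $O(\lambda)$ bits. A layer gives each slot $c$ the value $G_c(y,y')$, where $y$ and $y'$ are the previous values of two slots $\alpha(c)$ and $\beta(c)$. Initially, the input slots hold the published words and the other slots hold $0$. Using one slot for each gate, $D'+O(\lambda)$ layers suffice to put the entire output in every slot.

\paragraph{States.}
A \emph{token} is a pair (slot, word). A node has two registers, $\old$ and $\new$, each of which holds a token or is empty. To load the input, each node picks a uniform slot. If it is an input slot, the node takes the word that it holds on leaving the corresponding publishing phase. Otherwise it takes $0$. The resulting token is put in $\new$.

\paragraph{The state transition function.}
A layer takes two phases. In both, a node acts only if it was already in the phase before the interaction.
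\begin{itemize}
\item \emph{Combining.} On entry, a node moves $\new$ to $\old$ and empties $\new$. Each node $u$ makes one \emph{attempt}, the first time that it acts as an initiator. Let $v$ be the responder. Node $u$ picks a uniform slot $c$. The attempt succeeds if $\old_u=(\alpha(c),y)$ and $\old_v=(\beta(c),y')$ for some $y,y'$, where we also require $y=y'$ if $\alpha(c)=\beta(c)$. In this case $\new_u\leftarrow(c,G_c(y,y'))$.
\item \emph{Refilling.} A node whose $\new$ is empty copies $\new$ from its partner.
\end{itemize}
We insert two kinds of layers that do not change the values of the slots. A \emph{checking layer} has $\alpha(c)=\beta(c)=c$. The $j$th \emph{mixing layer} has $\alpha(c)=c$, and $\beta(c)$ is $c$ with bit $j$ flipped. In both, $G_c(y,y')=y$. After every $d$ layers of the circuit we insert the $d$ mixing layers. We then follow each circuit layer and each mixing layer by a checking layer, and call such a pair a \emph{round}.

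\paragraph{Analysis.}
At the end of the core of a refilling phase, call a node \emph{reliable} if it is in that phase and has a token in $\new$. After loading, all nodes are reliable. Let $r_an$ and $z_an$ be the numbers of reliable nodes whose token has slot $a$ and, respectively, the right word or a wrong word. The population is \emph{$(\Delta,\nu)$-balanced} if all but $3\eta n$ nodes are reliable, and $r_a\le e^\Delta r_b$ and $z_a\le\nu r_a$ for all $a,b$. Let $\xi=\eta S^4=S^{-7}$.

\begin{lemma}\label{lem:layer}
Suppose that the population is $(1,\nu)$-balanced before a layer, where $\nu\le1$. Then w.h.p., after the layer, all but $3\eta n$ nodes are reliable, and there is a number $\kappa$ such that for every slot $c$,
\[
|\ln r'_c-\ln r_{\alpha(c)}-\ln r_{\beta(c)}-\kappa|\le3\nu+\xi
\qquad\text{and}\qquad z'_c\le(3\nu+\xi)r'_c .
\]
For a checking layer, moreover, $z'_c\le(\nu^2+\xi)r'_c$.
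\end{lemma}
\begin{proof}
By balance, $r_a=\Theta(1/S)$ for every $a$. Let $t_1$ and $t_2$ be the ends of the cores of the two phases. Until $t_1$, every reliable node presents the token with which it was counted. By Lemma~\ref{lem:decay}(b), all but $O(\eta n)$ nodes make their attempt by $t_1$. Whether an interaction is an attempt is determined by the past and the initiator, so the responder of an attempt is uniform among the other nodes.

Write $q_c=r_{\alpha(c)}r_{\beta(c)}/S=\Theta(S^{-3})$. By Azuma's inequality, at time $t_1$ the number of tokens for slot $c$ that were made from two right tokens is $(q_c\pm O(\eta))n$. The number of other tokens for $c$ is at most $((2\nu+\nu^2)q_c+O(\eta))n$. In a checking layer a wrong token needs two wrong parents, so at most $(\nu^2q_c+O(\eta))n$ tokens for $c$ are wrong. In total there are $\Theta(n/S^2)$ tokens of the current layer.

Between $t_1$ and $t_2$, tokens of this layer are added by copying and by $O(\eta n)$ late attempts, and none are removed. A copied token is uniform among the existing ones. So, as in a P\'olya urn, the proportion of any class of tokens is a martingale under copying. Each addition changes the proportion by $O(S^2/n)$. By Azuma's inequality, copying changes it by at most $n^{-1/3}$ in total, and late attempts change it by $O(\eta S^2)$. By Lemma~\ref{lem:broadcast}, all but $3\eta n$ nodes are reliable at $t_2$.

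The right tokens of each slot have proportion $\Theta(1/S)$. All errors above are therefore relative errors of $O(\eta S^3)=o(\xi)$, and the claims follow.
\end{proof}

\begin{lemma}\label{lem:circuit}
W.h.p., every node learns the output of the circuit within $O(\log n+D'\lambda)$ time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:publish}, at most $2S\eta n$ nodes load a wrong word. So the population starts $(\xi,\xi)$-balanced. Assume for now that $\Delta\le1$ throughout. A round that starts with $\nu\le2\xi$ has $\nu\le7\xi$ after its first layer, and $\nu\le49\xi^2+\xi\le2\xi$ at its end. Writing $\ell_a=\ln r_a$, Lemma~\ref{lem:layer} shows that the effect of a round is
\begin{equation}\label{eq:round}
\ell'_c=2(\ell_{\alpha(c)}+\ell_{\beta(c)})+\kappa'\pm36\xi ,
\end{equation}
where $\kappa'$ does not depend on $c$. Hence $\Delta'+24\xi\le4(\Delta+24\xi)$, and this bound also holds in the middle of the round.

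Now consider the $d$ mixing rounds. The linear parts of~\eqref{eq:round} compose to the map that sends $\ell$ to the vector whose entries all equal $2^d\sum_a\ell_a$. So only the errors made during these rounds contribute to $\Delta$ at their end, and then $\Delta\le72\xi\sum_{j<d}4^j\le24S^2\xi$. The next mixing ends within $2d$ rounds, and until then $\Delta\le4^{2d}(24S^2+24)\xi\le48/S<1$. By induction, the assumption $\Delta\le1$ holds.

After the last layer, all but $o(n)$ nodes hold the output word. In a further long stage, each node reads the words of $10L$ partners and finds their majority by the Boyer--Moore algorithm~\cite{BM}, which needs one word and a counter. By a Chernoff bound, w.h.p.\ all nodes find the output. There are $O(D'+\lambda)$ layers, and each takes $2P$ time.
\end{proof}

\section{The Leading Bits of an Average in $O(\log n)$ Time}\label{sec:average}

Let $M=K^3$. Suppose that each node $u$ holds a fixed integer \emph{load} $x_u$ with $|x_u|\le M$, and let $\mu$ be the average load. Let $I=\lfloor L/(100P)\rfloor$, $W=K^7$ and $\delta=1/(200A)$.

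\paragraph{Sampling.}
During a long stage, the initiator $u$ of a sampling interaction overwrites a register $y_u$ with the load of the responder. W.h.p.\ every node does so at least once. The identities of these responders have no effect on the clock or on the loads. Given the ordinary interactions, the loads, and the times and initiators of the sampling interactions, the $y_u$ are therefore independent, and $|\E y_u-\mu|\le2M/(n-1)$.

\paragraph{Averaging.}
This task has $I$ phases. Each node holds an \emph{estimate}, which has a generation $g$ and a value. The value is a multiple of
\[
q_g=K^{-\lceil g/(2\lambda)\rceil},\qquad\text{so that}\quad 2^{-g/2}/K\le q_g\le2^{-g/2}.
\]
Node $u$ starts with generation $0$ and value $y_u$. The rules of the $i$th phase are as follows.
\begin{itemize}
\item If the generations differ, then the node with the lower generation copies the other estimate.
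\item If both generations equal $g<2\lambda i$, then both nodes get one new estimate of generation $g+1$. Its value is the average of the two values. If this lies halfway between two multiples of $q_{g+1}$, it is rounded by a fair coin.
\end{itemize}
A node cannot store a value $V$ in full. It stores only $V/q_g$ modulo $W$, and averages two residues as if the difference of the underlying integers were in $[-W/2,W/2)$. This gives the right residue whenever the two values differ by less than $Wq_g/2$.

The \emph{$i$th record} of a node is the first estimate of generation $2\lambda i$ that it holds, if there is one. A random source with index $i\le I$ takes the residue of its $i$th record as the word of its message.

\begin{lemma}\label{lem:records}
W.h.p., every index $i\le I$ has a message, and the word of every such message is congruent modulo $W$ to an integer $N$ with $|N-K^i\mu|\le K^5$.
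\end{lemma}
\begin{proof}
\emph{Existence.} Consider the core of the $i$th phase and some $g<2\lambda i$. Suppose that at least $n/2$ nodes have generation at least $g$, and that $Y<n/2$ nodes have a larger generation. If $Y\le n/4$, then at least $n/4-\eta n$ nodes of generation $g$ are in the phase, and $Y$ grows when two of them meet. If $Y>n/4$, then $Y$ grows by copying with probability at least $1/4$. In both cases $Y$ grows with probability at least $1/20$, so w.h.p.\ it reaches $n/2$ within time $20$. Since $40\lambda\le P/3$, induction shows that at least $n/2$ nodes have generation exactly $2\lambda i$ when the core ends. The sources are independent of this process, so w.h.p.\ one of these nodes is a source with index $i$.

\emph{Accuracy.} Let $i_0$ be the first phase of the task. Consider the fixed window of length $T_0=(\ln n)/20$ that starts at time $i_0P-3\lambda$. By Lemma~\ref{lem:clock}, no node enters the task before the window. Since $IP+5\lambda\le T_0/2$, all but $n^{0.99}$ nodes have left the task when the window ends.

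Fix a node $u$. Start with $U=\{u\}$, and scan the interactions of the window backwards. If exactly one participant is in $U$, add the other. If both are in $U$, call the interaction a \emph{collision}. A step enlarges $U$ with probability at most $2|U|/n$, so it multiplies $\E[|U|(|U|+1)]$ by at most $1+4/n$. This expectation thus stays at most $2e^{4T_0}=2n^{1/5}$. A collision occurs with probability at most $nT_0\cdot2n^{1/5}/(n(n-1))\le n^{-1/2}$.

Fix a schedule without a collision for $u$. It determines the generations and the ancestry of all estimates. If two branches in the ancestry of an estimate held by $u$ had a common ancestor, then, traced backwards, they would rejoin in a collision. So an estimate of generation $g$ that $u$ holds in the window comes from a complete binary tree, with $2^g$ distinct samples and distinct rounding coins. The same is true of each of its ancestors.

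The value $V$ of such an estimate is the average of its samples plus rounding errors. The $2^{g-j}$ errors of generation $j$ have conditional mean zero, range at most $2^{-j/2}$ and weight $2^{j-g}$. The squared ranges of all the weighted terms sum to at most
\[
2^{-g}(4M^2+g)\le5K^8q_g^2 .
\]
Also $|\E V-\mu|\le2M/(n-1)\le q_g$. By the Azuma--Hoeffding inequality, $|V-\mu|\le K^5q_g$ except with probability $e^{-\Omega(K^2)}$. A union bound extends this to all records that $u$ obtains in the window, and to their ancestors. Any two values averaged in these trees then differ by at most $2K^5q_g<Wq_g/2$, so the stored residues are right.

By Markov's inequality, w.h.p.\ at most $2n^{0.99}$ nodes have a record that violates the claim. The sources are independent of the records, so w.h.p.\ none of these nodes is a source.
\end{proof}

\begin{corollary}\label{cor:average}
In $O(\log n)$ time, the nodes create a family from whose published words a shallow circuit computes, w.h.p., a number within $n^{-\delta}$ of $\mu$.
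\end{corollary}
\begin{proof}
Let $N_i$ be the integer that Lemma~\ref{lem:records} provides for $w_i$, and let $N_0=w_0=0$. Then $|N_i-KN_{i-1}|\le K^5+K^6<W/2$. So $N_i-KN_{i-1}$ is the residue of $w_i-Kw_{i-1}$ in $[-W/2,W/2)$. The circuit finds all these differences in parallel and outputs $\sum_i(N_i-KN_{i-1})K^{-i}=N_IK^{-I}$. The error is at most $K^{5-I}\le n^{-\delta}$.
\end{proof}

\section{Exact Counts in $O(\log n)$ Time}\label{sec:count}

Define
\[
R=\Big\lfloor\frac{\delta L}{13\lambda}\Big\rfloor,\qquad H=K^R,\qquad 2^h=2^L/H^5,\qquad\theta=2^h/n .
\]
Then $H=n^{\Omega(1)}$, $H^{12}\le n^\delta$ and $H^{-5}\le\theta<2H^{-5}$. The nodes know $H$ and $h$, but not $\theta$.

\subsection{Balancing without loss}

A \emph{float} is an integer $a2^e$ with $|a|\le M/2$ and $0\le e\le2L$. Each node $u$ holds two floats. Its \emph{load} $x_u$ is their sum, and its \emph{mass} $m_u$ is the sum of their absolute values. Each phase has a \emph{grain} $g$, a power of two that never increases within a task. The floats of a node are always multiples of its grain. The rules are as follows, and they apply with $u$ and $v$ in either order.
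\begin{itemize}
\item \emph{Average.} If $m_u,m_v\le Mg$, then the loads become $g\lfloor\frac{x_u+x_v}{2g}\rfloor$ and $g\lceil\frac{x_u+x_v}{2g}\rceil$. Each is stored as two floats of the same sign that are multiples of $g$.
\item \emph{Split.} If $m_u>Mg$ and $m_v\le Mg/4$, then $v$ adds its two floats into one. Node $u$ halves its float of larger absolute value and gives one half to $v$.
\end{itemize}
The float that is split exceeds $Mg/2$ in absolute value. So it has $2^e\ge2g$, and its halves are floats and multiples of $g$. Both rules preserve the total load. Neither increases the total mass, the maximum mass, or $\Phi=\sum_um_u^2$.

\begin{lemma}[Catch-up]\label{lem:catchup}
If the total mass is at most $nMg/8$, then w.h.p.\ a long stage with grain $g$ ends with $m_u\le Mg$ for every $u$.
\end{lemma}
\begin{proof}
At least $n/2$ nodes have mass at most $Mg/4$. So, while all nodes are in the stage, a node of mass $m>Mg$ splits with probability at least $1/n$ per interaction. The resulting masses are at most $3m/4$ and $m/2+Mg/4$. They exceed $Mg$ by at most $\frac34(m-Mg)$ and $\frac12(m-Mg)$. A split thus multiplies the contribution of the pair to $\sum_u\max\{m_u-Mg,0\}^2$ by at most $13/16$. Averaging does not change this sum. Apply Lemma~\ref{lem:decay}(a).
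\end{proof}

\begin{lemma}[Short phase]\label{lem:short}
Suppose that $|\sum_ux_u|\le n$ and $\max_um_u\le n^{1/30}$. If the core of a phase with grain $g$ starts with $\Phi\le n(Mg)^2$ and $\sum_um_u\le nK^2g$, then w.h.p.\ it ends with $\Phi\le9ng^2$.
\end{lemma}
\begin{proof}
Let $\chi_u=1$ if $u$ is in an earlier phase or $m_u>Mg/4$, and let $\chi_u=0$ otherwise. Throughout the core, $\sum_u\chi_u\le(\eta+4/K)n=o(n)$. Let $u$ and $v$ interact, and put $Q=m_u^2+m_v^2$.

Averaging with grain $g$ changes $\Phi$ by at most $-Q/2+x_ux_v+g^2/2$. A split from $u$ to $v$ moves a mass $b\in[m_u/4,m_u/2]$, and it has $m_v\le m_u/4$. So it changes $\Phi$ by at most $-2b(m_u-m_v-b)\le-m_u^2/4\le-Q/5$. If $\chi_u=0$ or $\chi_v=0$, then one of these two rules is applied with grain $g$. Otherwise, $\Phi$ does not increase. In every case, the change is at most
\[
-Q/5+x_ux_v+g^2+(\chi_u+\chi_v)m_um_v+\chi_vm_u^2+\chi_um_v^2 .
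\]
For a random pair, $\E Q=2\Phi/n$ and $\E[x_ux_v]\le(\sum_ux_u/n)^2\le g^2$. By Cauchy--Schwarz, the terms with $\chi$ have expectation $o(\Phi/n)$. The expected change is therefore at most $-\Phi/(3n)+2g^2$. By Lemma~\ref{lem:decay}(b), the core ends with $\Phi\le e^{-P/9}n(Mg)^2+6ng^2+n^{2/3}\le9ng^2$.
\end{proof}

\subsection{Reducing a count to small sums}

Fix a color. The nodes of this color start with load $1$, and the others with load $0$. We run $J=O(1)$ \emph{epochs}, numbered from $0$, where $H^J\ge2^{L+2}$. Each epoch is a task. Let $X_j$ be the total load before epoch $j$, so $X_0$ is the count of the color.

In epoch $j$, each node is \emph{selected} independently with probability $2^{-h}$. Let $Z_j$ be the total load of the selected nodes before the epoch. On entering the epoch, a selected node saves a copy of its floats and then multiplies the floats by $-2^hH$. Every other node multiplies its floats by $H$. Thus
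\begin{equation}\label{eq:epoch}
X_{j+1}=H\big(X_j-(2^h+1)Z_j\big).
\end{equation}
The nodes then balance, in a long stage with grain $H$, single phases with grains $H,H/K,\dots,1$, and a long stage with grain $1$. An epoch takes $O(\log n)$ time.

\begin{lemma}\label{lem:epoch}
W.h.p., before and after each epoch, all masses are at most $M$ and their sum is at most $3n$. Moreover, the floats saved in each epoch have total mass at most $4H^5$, and $X_0$ is the integer nearest to $(2^h+1)\sum_{j<J}Z_jH^{-j}$.
\end{lemma}
\begin{proof}
Assume the first claim before epoch $j$. Both $Z_j$ and the selected mass have variance at most $M^2H^5$. By Chebyshev's inequality, w.h.p.\ $|Z_j-2^{-h}X_j|\le H^4/8$ and the selected mass is at most $4H^5$. Hence $|X_{j+1}|\le2^L/8+4H^6\le n$. The total mass after the multiplication is at most $H(3n+4\cdot2^L)\le11nH$.

By Lemma~\ref{lem:catchup}, the first long stage reduces all masses to at most $MH\le n^{1/30}$. So Lemma~\ref{lem:short} applies to the phase with grain $H$. Its conclusion for grain $g$ gives $\Phi\le n(Mg/K)^2$ and $\sum_um_u\le\sqrt{n\Phi}\le3ng\le nK^2(g/K)$, which are its hypotheses for grain $g/K$. After the phase with grain $1$, the total mass is at most $3n$. Lemma~\ref{lem:catchup} now restores the first claim.

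Finally,~\eqref{eq:epoch} gives $X_0=(2^h+1)\sum_{j<J}Z_jH^{-j}+X_JH^{-J}$, and $|X_J|H^{-J}\le1/4$.
\end{proof}

Suppose that the nodes hold floats with total load $Z$ and total mass at most $4H^5$. To \emph{measure} $Z$, they multiply these floats by $2^h$, balance them in a long stage with grain $1$, and run the protocol of Section~\ref{sec:average}. The total mass is at most $8n$, so Lemma~\ref{lem:catchup} applies. By Corollary~\ref{cor:average}, a shallow circuit obtains a number $\hat Z$ with
\begin{equation}\label{eq:measure}
|\hat Z-Z\theta|\le H^{-12}.
\end{equation}
We measure every $Z_j$, for every color.

\subsection{Finding the unit}

To eliminate $\theta$, we must measure a number whose value the circuit can recognize. We obtain one from $R$ short elections, of which most succeed.

The random sources with index $i\le R$ are the \emph{candidates} of election $i$. Each picks a uniform word below $K^6$, and this family is published. A candidate withdraws if it sees a word smaller than its own during the phase of its index. Let $U_i$ be the number of candidates of election $i$ that survive. A candidate with the smallest word never withdraws, so $1\le U_i\le2K^2$.

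\begin{lemma}\label{lem:elections}
W.h.p., $U_i=1$ for more than half of the indices $i\le R$.
\end{lemma}
\begin{proof}
If $U_i>1$, then two candidates picked the same word, or some candidate met no holder of $w_i$ during the second half of the core. Given the sources, the events of the first kind are independent and have probability at most $2/K^2$. By Lemma~\ref{lem:publish}, an event of the second kind has probability at most $2K^2e^{-P/6}\le2/K^2$, given the past. For each kind, the probability of at least $R/4$ occurrences is at most $2^R(2/K^2)^{R/4}=n^{-\Omega(1)}$.
\end{proof}

We measure two more numbers: $U_1$, and $T=\sum_{i=1}^RU_iK^{5(i-1)}<H^5$. For the latter, each survivor of election $i$ holds the float $K^{5(i-1)}$.

\begin{lemma}\label{lem:count}
In $O(\log n)$ time, the nodes create $O(1)$ families from whose published words a shallow circuit computes, w.h.p., the counts $n_1,\dots,n_k$ and an index $i^*$ with $U_{i^*}=1$.
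\end{lemma}
\begin{proof}
Every measured $Z$ has $|Z|\le4H^5$, and $\theta\ge H^{-5}$. So~\eqref{eq:measure} gives
\begin{equation}\label{eq:ratio}
\hat Z/\hat U_1=Z/U_1\pm O(H^{-2}).
\end{equation}
The circuit tests all guesses $b\in\{1,\dots,2K^2\}$ for $U_1$ in parallel. It accepts $b$ if $b\hat T/\hat U_1$ is within $1/H$ of an integer $\sum_{i=1}^Rt_iK^{5(i-1)}$, where $0\le t_i\le2K^2$ and more than half of the $t_i$ equal $1$. By~\eqref{eq:ratio} and Lemma~\ref{lem:elections}, the guess $b=U_1$ is accepted.

Suppose that $b$ is accepted, with the integer $T'$. Then $|T'U_1-bT|<1$ by~\eqref{eq:ratio}, so $T'U_1=bT$. Since $4K^4<K^5$, neither product has a carry in base $K^5$. So $t_iU_1=bU_i$ for every $i$. Some index has $t_i=U_i=1$, and therefore $b=U_1$.

Knowing $U_1$, the circuit recovers each measured $Z$ as the integer nearest to $U_1\hat Z/\hat U_1$. The digits of $T$ give $i^*$, and Lemma~\ref{lem:epoch} gives the counts.
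\end{proof}

\section{A Stable $\langle O(\log n+D\log\log n),\polylog n\rangle$ Protocol}\label{sec:stable}

Compose the circuit of Lemma~\ref{lem:count} with the circuit for $f$, and evaluate the result by Lemma~\ref{lem:circuit}. The size of this circuit is $O(K^c)$ for some integer $c$ that depends only on the circuits for $f$. The constant $A$ affects the number of measurements, and hence only the factor hidden in this bound. So we may first fix $S=K^{c+1}$, then $A$, and then $A'$.

W.h.p., within $O(\log n+D\lambda)$ time every node learns the value of $f$ and the index $i^*$. A node stores the value that it learns as its \emph{fast answer}. It becomes a \emph{leader} if it survived the election whose index it learns. Neither decision is ever revised. W.h.p.\ there is exactly one leader.

\paragraph{Tickets.}
The leader will slowly recount the input, and it must know when it has seen every node. For this it creates a message with counter $e=L-2$, which is split during a long stage as in Section~\ref{sec:clock}. Since $2^{L-2}<n/2$, the proof of Lemma~\ref{lem:publish} shows that w.h.p.\ this yields $2^{L-2}$ copies with $e=0$. Each such copy carries $8$ spare \emph{tickets}, for a total of $2^{L+1}\ge2n$. During another long stage, each node takes one ticket for itself from the first partner that has a spare one. At least $n/8$ nodes always have spare tickets, so w.h.p.\ every node succeeds.

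In the last phase of the clock, these registers no longer change. A node in this phase sets a flag $\fail$ if it has no fast answer, has no ticket of its own, or holds a copy with $e>0$. Two leaders that meet also set $\fail$. The flag is broadcast.

\paragraph{The recount.}
A leader in the last phase gives distinct addresses to the first $\polylog n$ nodes that it meets, and uses them as memory cells. To access a cell, it waits until it meets that node. It then marks unmarked nodes one at a time, including itself, and adds their colors and their numbers of tickets to counters in this memory. When it has counted $2^{L+1}$ tickets, it evaluates the circuit for $f$ gate by gate, and broadcasts the result as the \emph{verified answer}.

\paragraph{The backup.}
The following protocol runs from the start, independently of the clock. For each color $j$, a node starts with a \emph{digit} $(0,b)$, where $b=1$ if the node has color $j$ and $b=0$ otherwise. Two digits $(e,b)$ and $(e,b')$ for the same color become $(e,b\oplus b')$ and $(e+1,b\wedge b')$. If $e=L$, the second digit has value $0$ and is discarded. Eventually each position $e\le L$ has exactly one digit, and these digits represent $n_j$ in binary.

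Number the non-input gates of the circuit for $f$. Initially every node owns gate $1$. When two owners of the same gate meet, the responder moves on to the next gate, or owns nothing if there is none. An owner computes its gate from the values that it last saw at the owners or digits that feed the gate. Every node copies its \emph{backup answer} from owners of the output gate. Once the digits and the owners have settled, the gates become permanently correct in topological order.

\paragraph{Correctness.}
A node with $\fail$ outputs its backup answer. Any other node outputs the verified answer if it has one, and otherwise its fast answer (or $0$ if it has none).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability $1$, all nodes reach the last phase. If at that point some node has set $\fail$, or there are two leaders, then all nodes eventually use the backup and the protocol stabilizes. Otherwise $\fail$ can never be set. In this case there is exactly one leader, there are exactly $2^{L+1}$ tickets, and every node has one. So, under any schedule, the recount can end only when all nodes are marked, and the verified answer is correct. The protocol again stabilizes.

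W.h.p., the second case holds by time $O(\log n+D\lambda)$, and all fast answers are correct. The configuration is then already stable.

From any reachable configuration, stabilization requires $n\polylog n$ further steps of the clock, the broadcasts, the recount or the backup. Each is awaited for $O(n^2)$ interactions in expectation. So the expected remaining time is $O(n^3)$.

Finally, run a constant odd number $r$ of copies of the protocol. Give each interaction to at most one copy, chosen by fair coins so that all copies have the same constant probability. The copies then have independent schedules. Each node outputs the majority of its $r$ outputs, which is stable once most copies are. For large enough $r$, this fails to happen in $O(\log n+D\lambda)$ time with probability at most $n^{-3}$. The bound on the expectation follows.
\end{proof}

\section{From Protocols to Circuits}\label{sec:converse}

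In this section we prove Theorem~\ref{thm:converse}. Apart from $n$, $t$, $L$, $\lambda$ and $K$, the notation is independent of the previous sections.

Let the protocol have $s$ states. We work in continuous time, where each ordered pair interacts at rate $1/n$. Let $X(u)\in\mathbb N^s$ be the vector of state counts at time $u$. A transition $r$ turns a pair of states $(a,b)$ into $(a',b')$ with probability $p_r$, and adds a vector $\zeta_r$ to $X$. Below, $a$ and $b$ always denote the two states consumed by $r$. We may assume that the $p_r$ have $O(L)$ bits, since such a rounding changes an execution of $\polylog n$ time with probability $o(1)$. The rate of $r$, and an approximation to it, are
\[
\alpha_r(X)=p_rX_a(X_b-[a=b])/n,\qquad\beta_r(X)=p_rX_aX_b/n .
\]
They satisfy $\sum_r|\alpha_r-\beta_r|=1$ and $\sum_r(\sqrt{\alpha_r}-\sqrt{\beta_r})^2\le s/n$.

We will sample $X(1/8)$ from $X(0)$ by a shallow randomized circuit. Inequalities, absolute values and square roots of vectors are taken coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm.

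\paragraph{The deterministic path.}
Let $G_i(y)=\sum_r([a'=i]+[b'=i])\beta_r(y)$. Put $\rho=K^2s$. Let $x(u)$ and $w(u)$, for $u\in[0,1/8]$, solve $y'=G(y)-2y$ with $x(0)=X(0)$ and $w(0)=X(0)+8\rho^2\mathbf 1$. The map $G$ is nonnegative and monotone on nonnegative vectors, and $\|G(y)\|=2\|y\|^2/n$. It follows that $\|x\|=n$, that $x'=\sum_r\zeta_r\beta_r(x)$, that $e^{2u}x(u)$ and $e^{2u}w(u)$ are nondecreasing, and that
\[
w\ge x,\qquad w\ge4\rho^2\mathbf 1,\qquad\|w-x\|\le16s\rho^2 .
\]
Define $F_i(u)=\int_0^u\sum_r|\zeta_{r,i}|\beta_r(w)$. The integrand is at most $G_i(w)+2w_i\|w\|/n\le w_i'+5w_i$. So for $v\le u$,
\begin{equation}\label{eq:flux}
F_i(u)-F_i(v)\le w_i(u)-w_i(v)+10(u-v)w_i(u),
\end{equation}
and in particular $F\le3w$. Errors propagate through the positive linear operator
\[
(\mathcal Ae)_i(u)=\int_0^u\sum_r|\zeta_{r,i}|\,p_r\,\frac{w_ae_b+w_be_a}{n}\,dv .
\]
We have $\mathcal Aw=2F\le6w$. Also $\|\mathcal Ae(u)\|\le9\int_0^u\|e\|$, so $\|\mathcal A^m\mathbf 1\|\le s2^m/m!$. By Cauchy--Schwarz,
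\begin{equation}\label{eq:contract}
\mathcal A^m\sqrt w\le\sqrt{\mathcal A^mw\cdot\mathcal A^m\mathbf 1}\le\sqrt{s\,12^m/m!}\;\sqrt w .
\end{equation}
The \emph{tube} at time $u$ is the box of vectors $y\ge0$ with $|y-x(u)|\le\rho\sqrt{w(u)}$. Since $\rho\sqrt w\le w/2$, every vector in the tube is at most $3w/2$.

\begin{lemma}\label{lem:tube}
With probability $1-n^{-\omega(1)}$, $X(u)$ is in the tube for all $u\le1/8$.
\end{lemma}
\begin{proof}
Stop the process when $X\le2w$ first fails. Let $Z=X-x$, and let $N$ be the martingale part of $X$. Up to and including the stopping time, $|Z|\le|N|+\mathbf 1+2\mathcal A|Z|$. The martingale $N_i$ has jumps of size at most $2$ and predictable variation at most $8F_i\le24w_i$. Apply Freedman's inequality once for each of the $O(L)$ dyadic ranges of $w_i$. It shows that $|N|+\mathbf 1\le K\sqrt w$ throughout, except with probability $e^{-\Omega(K^2)}$. Iterating and using~\eqref{eq:contract},
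\[
|Z|\le K\sum_{m\ge0}2^m\mathcal A^m\sqrt w=O(K\sqrt s)\sqrt w\le\rho\sqrt w .
\]
So $X$ stays in the tube, and the process is never stopped.
\end{proof}

\paragraph{A coarse chain.}
Divide $[0,1/8]$ into cells of length $\gamma$, a negative power of $K$, and let $u_j=j\gamma$. The notation $\tilde O$ hides $\polylog n$ factors that do not depend on $\gamma$. For $y,y'$ in the tube,
\begin{equation}\label{eq:hell}
\sum_r\Big(\sqrt{\beta_r(y)}-\sqrt{\beta_r(y')}\Big)^2=O\Big(\sum_i\big(\sqrt{y_i}-\sqrt{y_i'}\big)^2\Big)=\tilde O\Big(\sum_i\frac{|y_i-y_i'|}{\sqrt{w_i}}\Big).
\end{equation}
The first step changes one factor of $\beta_r$ at a time, and uses $\|y\|,\|y'\|=O(n)$. For the second step, if $y_i\ge w_i/4$, then the $i$th term is at most $|y_i-y_i'|^2/y_i\le8\rho|y_i-y_i'|/\sqrt{w_i}$. Otherwise, $y_i\ge w_i/2-16s\rho^2$ forces $w_i=\tilde O(1)$, and we bound the term by $|y_i-y'_i|$.

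For an integer vector $Y$, let $\bar Y$ be $Y$ with each coordinate clipped to the tube at time $u_j$. For $u$ in cell $j$, define
\[
\Pi_jY(u)=x(u)+e^{-2(u-u_j)}\big(\bar Y-x(u_j)\big),\qquad
\Lambda_{j,r}(Y)=\int_{u_j}^{u_{j+1}}\beta_r(\Pi_jY(u))\,du .
\]
By the monotonicity of $e^{2u}x$ and $e^{2u}w$, the path $\Pi_jY$ stays in the tube. The \emph{coarse chain} has $Y_0=X(0)$ and $Y_{j+1}=Y_j+\sum_r\zeta_r\,\mathrm{Poisson}(\Lambda_{j,r}(Y_j))$, where the Poisson variables are independent given $Y_j$.

We use the following bound of Kabanov, Liptser and Shiryaev~\cite{KLS}; see also~\cite[Chapters IV and V]{JS}. Let two laws of a multivariate counting process have bounded intensities $\alpha_r$ and $\tilde\alpha_r$, both given as predictable functions of the path. Their total variation distance is $O\big((\E\int\sum_r(\sqrt{\alpha_r}-\sqrt{\tilde\alpha_r})^2du)^{1/2}\big)$, where the expectation is under the first law.

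\begin{lemma}\label{lem:coarse}
The final state of the coarse chain is within total variation distance $\tilde O(\gamma^{1/4})$ of $X(1/8)$.
\end{lemma}
\begin{proof}
The coarse chain is obtained from the counting process whose intensities in cell $j$ are $\beta_r(\Pi_jX(u_j)(u))$. So it suffices to bound the expectation above by $\tilde O(\sqrt\gamma)$. Paths that leave the tube contribute $n^{-\omega(1)}$, and replacing $\alpha_r(X)$ by $\beta_r(X)$ costs a constant factor and $O(s/n)$.

For a path in the tube and $u$ in cell $j$,
\[
|X(u)-\Pi_jX(u_j)(u)|\le|Z(u)-Z(u_j)|+\tilde O(\gamma)\sqrt{w(u)} .
\]
Let $\phi=F_i(u)-F_i(u_j)$. The martingale part of $Z_i(u)-Z_i(u_j)$, stopped as in Lemma~\ref{lem:tube}, has expected absolute value at most $\sqrt{8\phi}$. In the tube,
\[
|\beta_r(X)-\beta_r(x)|\le2\rho\,p_r(w_a\sqrt{w_b}+w_b\sqrt{w_a})/n=\tilde O\big(\sqrt{\beta_r(w)}\big).
\]
So by Cauchy--Schwarz the drift part is $\tilde O(\sqrt\phi+\gamma)$. By~\eqref{eq:flux},
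\[
\frac{\phi}{w_i(u)}\le\ln\frac{w_i(u)}{w_i(u_j)}+10\gamma\le\ln\frac{w_i(u_{j+1})}{w_i(u_j)}+12\gamma=:\kappa_{i,j}.
\]
The sum $\sum_j\kappa_{i,j}$ telescopes to $O(L)$. By~\eqref{eq:hell} and Cauchy--Schwarz, the expectation is $\tilde O\big(\sum_{i,j}\gamma(\sqrt{\kappa_{i,j}}+\gamma)\big)=\tilde O(\sqrt\gamma)$.
\end{proof}

\paragraph{Sampling all cells in parallel.}
We need a Poisson sampler that is insensitive to small changes in its mean. Fix $\Lambda_0=\polylog n$. A \emph{seed} $\sigma$ consists of three independent variables: $\Theta$ uniform in $[\Lambda_0,2\Lambda_0]$, $U$ uniform in $[0,1]$, and a standard normal $V$. If $\Lambda\le\Theta$, let $Q(\Lambda,\sigma)$ be the $U$-quantile of $\mathrm{Poisson}(\Lambda)$. Otherwise, let $Q(\Lambda,\sigma)=\lfloor\Lambda+\sqrt\Lambda\,V+U\rfloor$. By the local normal approximation to the Poisson law, $Q(\Lambda,\sigma)$ is within total variation distance $O(\Lambda_0^{-1/2})$ of $\mathrm{Poisson}(\Lambda)$. Moreover,
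\begin{equation}\label{eq:lip}
\E|Q(\Lambda,\sigma)-Q(\Lambda',\sigma)|=O(|\Lambda-\Lambda'|).
\end{equation}
To see this, condition on $\Theta$. If both means are at most $\Theta$, then the coupling is monotone. If both exceed $\Theta$, use $\E|\lfloor y+U\rfloor-\lfloor y'+U\rfloor|=|y-y'|$. The remaining case has probability at most $\min\{1,|\Lambda-\Lambda'|/\Lambda_0\}$, and its expected difference is $O(|\Lambda-\Lambda'|+\sqrt{\Lambda_0})$.

\begin{lemma}\label{lem:window}
For every constant $c$, there is a shallow randomized circuit that, given $X(0)$, outputs a vector within total variation distance $K^{-c}$ of $X(1/8)$.
\end{lemma}
\begin{proof}
Choose $\gamma$ so that the distance in Lemma~\ref{lem:coarse} is at most $K^{-c}/3$. Draw independent seeds $\sigma_{j,r}$ once. Let $Y^0_j=X(0)$ for all $j$, and iterate
\[
Y^{m+1}_j=X(0)+\sum_{l<j}\sum_r\zeta_r\,Q\big(\Lambda_{l,r}(Y^m_l),\sigma_{l,r}\big).
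\]
Each $Y_j^m$ depends only on the seeds of the cells before $j$. For $u$ in cell $j$, let $e^m(u)=\E|\Pi_jY^{m+1}_j(u)-\Pi_jY^m_j(u)|$. Then $e^0\le2\rho\sqrt w$. Clipping does not increase distances, so~\eqref{eq:lip} gives $e^{m+1}\le C\mathcal Ae^m$ for an absolute constant $C$. By~\eqref{eq:contract}, $e^\lambda\le K^{-\omega(1)}\sqrt w$.

Given the earlier seeds, step $j$ of $Y^{\lambda+1}$ uses independent samples with parameters $\Lambda_{j,r}(Y^\lambda_j)$. From the same state, the coarse chain would use $\Lambda_{j,r}(Y_j^{\lambda+1})$. Poisson laws with means $\Lambda=\int\beta$ and $\Lambda'=\int\beta'$ are within distance $|\sqrt\Lambda-\sqrt{\Lambda'}|\le(\int(\sqrt\beta-\sqrt{\beta'})^2)^{1/2}$. By~\eqref{eq:hell}, this has expectation $K^{-\omega(1)}$. Coupling step by step, $Y^{\lambda+1}$ differs from the coarse chain with probability $O(s^4\gamma^{-1}\Lambda_0^{-1/2})+K^{-\omega(1)}$. For a large enough $\Lambda_0$, this is at most $K^{-c}/3$.

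It remains to compute $Y^{\lambda+1}$ in small depth. The Taylor series of $x/n$ and $w/n$ are majorized in norm by the solution of $z'=2z^2+2z$ with $z(0)=1.01$, which is finite at $u=1/4$. So $O(K^2)$ terms give an error of $2^{-K^2}$ on $[0,1/8]$. After denominators are cleared, the coefficients are integer polynomials of degree $O(K^2)$ in $n$ and $X(0)$, and the Taylor recurrence computes them by an arithmetic circuit of size $\polylog n$. Valiant et al.~\cite{VSBR} showed that an arithmetic circuit whose size and degree are at most $N$ can be replaced by one of size $N^{O(1)}$ and depth $O(\log^2N)$. Evaluating the new circuit modulo a large enough power of two, with $\polylog n$ bits, gives a shallow Boolean circuit.

Each $\Lambda_{j,r}$ is a quadratic polynomial in the clipped coordinates, whose coefficients are obtained by integrating these series. Each of the $\lambda+1$ iterations therefore consists of shallow operations. In particular, a Poisson quantile is found by comparing $U$ with the first $\polylog n$ values of the distribution function. The errors from finite precision and truncation are $n^{-\omega(1)}$, except with probability $n^{-\omega(1)}$. They change an integer $Q$ only if $\Theta$ or $U$ falls that close to one of $\polylog n$ thresholds that are independent of it. This has probability $n^{-\omega(1)}$.
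\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
W.h.p., at least $nt$ interactions occur by continuous time $2\lceil t\rceil$. Compose $16\lceil t\rceil$ circuits from Lemma~\ref{lem:window}, with $c$ so large that their total error is $o(1)$. Return the output of the first state whose final count is positive. This gives the value of $f$ with probability at least $2/3-o(1)$, in size $\polylog n$ and depth $t\lambda^{O(1)}$. There are only $2^{O(L)}$ inputs. As in Adleman's argument~\cite{Adl}, the majority of $O(L)$ independent copies is therefore correct on all of them for some fixed choice of the random bits.
\end{proof}

\end{document}
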